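# The price of integer variables in sample approximations of generalized integrated chance constraints

Claude

*Autonomous unpublished manuscript*

If violated random constraints are repaired in indivisible lots, the penalty function is nonconvex and integer variables are needed to model it. We study how these variables affect the Monte-Carlo sample size. We consider $k$ random linear inequalities whose rows and decision vectors lie in the Euclidean unit ball. The penalty function is 1-Lipschitz in the maximum norm, and the resulting penalties are at most one. Suppose that the penalty has a mixed-integer convex formulation with $d\ge1$ integer variables of unrestricted range. We show that $O(\tau^{-2}d\ln(2d)\ln(2k))$ scenarios then approximate the feasible set with tolerance $\tau$ and fixed confidence, whatever the dimension and the coefficients of the formulation. For $b$ binary variables, small $\tau$ and $1\le b\le\min\{k,\ln(1/\tau)\}$, the worst-case sample size over all dimensions has the exact order $\tau^{-2}b\ln(ek/b)$. For $k\ge2$, the lower bound holds for any method that has to find one nearly feasible point. For general integer variables, our upper and lower bounds differ by a factor of order at most $\ln(2d)$.

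**Keywords:** integrated chance constraints; penalty functions; sample approximations; integer recourse; lower bounds

**AMS Subject Classification:** 90C15; 90C11

## 1. Introduction

Integrated chance constraints bound the expected violation of a system of random inequalities [11]. Branda [5] generalized them by allowing any continuous nondecreasing penalty function that vanishes exactly when the inequalities hold. Extending [17], he estimated the sample size $S$ for which the true feasible set is contained in the sampled one relaxed by a tolerance $\tau$. The estimates are proportional to $\tau^{-2}\ln|X|$ for a finite decision set $X$, and to $\tau^{-2}n$ times a logarithm for a bounded set in $\mathbb R^n$. They use no convexity.

A main argument for penalties in [5] is computational: the usual ones can be modelled without binary variables. The definition, however, also admits penalties that do need integer variables. In a blending problem, for instance, a shortage of nutrients may be repaired by buying whole bags of a supplement. We ask whether such variables also cost scenarios, and how far the estimates of [5] can be improved when there are few of them.

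Sample approximations with integer recourse were studied in [1,8] for a fixed dimension, and integrality of the decision vector itself is the subject of [6]. Dimension-free estimates are available for a function of $k$ linear forms that is Lipschitz in the maximum norm. With all data normalized, the contraction inequality of [14] gives $S=O(\tau^{-2}k)$. The covering argument of [16] gives $S=O(\tau^{-2}\ln(k/\tau)\ln^2(1/\tau))$. Talagrand's chaining theorem for the Euclidean ball [15], in the form of [12, Corollary 2.4], reduces the latter to $O(\tau^{-2}\ln^2(k/\tau))$. None of these estimates depends on how the penalty is modelled.

We show that the number of integer variables is the relevant parameter. Put

$$
\Psi_k(q)=q\ln(ek/q)\quad(0<q\le k),\qquad \Psi_k(q)=k\quad(q>k).
$$

Consider $m$ constraints, each with $k$ random linear inequalities, and normalize the data as in the abstract. Let each penalty be modelled with $b$ binary and $d$ general integer variables, where $b+d\ge1$. Denote by $S^*$ the least sample size that achieves tolerance $\tau$ with probability $1-\delta$ for all such problems in all dimensions. For $\tau$ and $\delta$ below absolute constants, we prove

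$$
\frac c{\tau^2}\Big[\Psi_k\big(\min\{b+d,\ln\tfrac1\tau\}\big)+\ln\frac m\delta\Big]\le S^*\le\frac C{\tau^2}\Big[\Psi_k\big(\min\{b+d\ln(2d+1),\ln\tfrac1\tau\}\big)+\ln\frac m\delta\Big].\tag{1}
$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change. For $d=0$ the two sides of (1) have the same order. For $d>0$ a factor of order at most $\ln(2d)$ remains, which we have not been able to remove. Thus an unbounded integer variable costs little more than a binary one, although it may create infinitely many convex pieces.

The proof rests on two observations. On a residue class of the integer variables modulo $2d$, a Lipschitz penalty has $d+1$ approximate subgradients at each point that together serve all distances. Moreover, restricting to a residue class has a cost controlled by the entropy of the class. The first observation is related to the parity argument of [13] and to the optimality certificates of [3], which may have $2^d$ members. To obtain a sample size we use chaining of mutual information [2,18], together with the Gaussian observations known from stochastic localization, see [9]. Our use of the Euclidean geometry is inspired by [12,15]. In the lower bound, a maximum over a random subset, as in [10], is repeated on several scales.

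The article has four further sections. Section 2 introduces the penalties and constructs their approximate subgradients. The sample size estimate is derived in Section 3, and the lower bounds in Section 4. Section 5 concludes.

## 2. Penalty functions with integer variables

Let $\emptyset\ne X\subseteq\mathbb R^n$ and let $\xi$ be a random vector. For $j=1,\dots,m$, consider $k$ inequalities $A_j(\xi)x\le h_j(\xi)$ with measurable data. Let $\vartheta_j:\mathbb R^k\to\mathbb R_+$ be a penalty function, i.e. continuous, nondecreasing and equal to zero exactly on $\mathbb R^k_-$. For an independent sample $\xi^1,\dots,\xi^S$, put

$$
p_j(x,\xi)=\vartheta_j(A_j(\xi)x-h_j(\xi)),\qquad p_j(x)=\mathbb E[p_j(x,\xi)],\qquad p_j^S(x)=\frac1S\sum_{s=1}^Sp_j(x,\xi^s).
$$

The true and the sampled feasible sets at levels $L=(L_1,\dots,L_m)$ are

$$
X_L=\{x\in X:p_j(x)\le L_j\ \forall j\},\qquad X_L^S=\{x\in X:p_j^S(x)\le L_j\ \forall j\}.
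$$

In $L\pm\tau$, the number $\tau$ is added to or subtracted from every component.

We say that $\vartheta:\mathbb R^k\to\mathbb R$ is *of type $(b,d)$* if $|\vartheta(u)-\vartheta(u')|\le\|u-u'\|_\infty$ for all $u,u'$, and there is a convex set $\mathcal M$ such that

$$
w\ge\vartheta(u)\iff(u,w,z,y)\in\mathcal M\ \text{ for some }z\in\{0,1\}^b,\ y\in\mathbb Z^d.
$$

This is mixed-integer convex representability of the epigraph, cf. [13]. Any number of auxiliary continuous variables is allowed, because projections preserve convexity. A binary variable may also be counted as a general integer one.

A basic example is

$$
\vartheta(u)=\min_{y\in\mathbb Z^d_+}\Big\{\langle\pi,y\rangle+\max_{i\le k}\,[u_i-(Ty)_i]^+\Big\},\tag{2}
$$

with positive prices $\pi$ and a nonnegative matrix $T$. Corrective lots are bought, and the largest remaining shortage is charged. This is a penalty function of type $(0,d)$. If $y$ is restricted to $\{0,1\}^d$, it is of type $(d,0)$.

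We write $|x|$ for the Euclidean norm. For a matrix $A$ with rows $a_1,\dots,a_k$, put

$$
K_A=\operatorname{conv}\{\pm a_1,\dots,\pm a_k\},\qquad\|x\|_A=\max_i|\langle a_i,x\rangle|=\max_{G\in K_A}\langle G,x\rangle.
$$

**Theorem 2.1** *Let*

(i) *$f(x)=\vartheta(Ax-h)$, where $\vartheta$ is of type $(b,d)$,*

(ii) *$X'\subset\mathbb R^n$ be finite.*

*Then there is a labelling $\chi$ of $X'$ with at most $2^b(2d)^d$ values (where $0^0=1$) that has the following property. For each $x\in X'$ there are an integer $d'\le d$, numbers $0=r_0\le\dots\le r_{d'}$ and vectors $G_0,\dots,G_{d'}\in K_A$ such that every $x'\in X'$ with $\chi(x')=\chi(x)$ satisfies, for some $l$,*

$$
r_l\le\|x-x'\|_A\quad\text{and}\quad f(x)-f(x')\le\langle G_l,x-x'\rangle+2r_l.\tag{3}
$$

*Proof* For every $x\in X'$, choose $z(x)\in\{0,1\}^b$ and $y(x)\in\mathbb Z^d$ with $(Ax-h,f(x),z(x),y(x))\in\mathcal M$. Let

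$$
\chi(x)=(z(x),\ y(x)\bmod 2d).
$$

If $d=0$, all statements about $y$ are void and only $l=0$ occurs below.

Fix $x$ and consider only the points $x'$ with the same label. For them, $v(x')=(y(x')-y(x))/(2d)$ is an integer vector. Start with $x_0=x$ and $E_0=\{0\}$. As long as possible, let $x_l$ be a point nearest to $x$ in $\|\cdot\|_A$ among those with $v(x_l)\notin E_{l-1}$, and put

$$
r_l=\|x-x_l\|_A,\qquad E_l=E_{l-1}+\mathbb Rv(x_l).
$$

The process stops after $d'\le d$ steps, and the $r_l$ are nondecreasing. Let $X'_l$ consist of the points with $v(x')\in E_l$. If $l$ is the least index with $x'\in X'_l$, then $r_l\le\|x-x'\|_A$. It remains to find one $G_l$ for which the second inequality in (3) holds on the whole of $X'_l$.

Take a probability vector $\lambda$ on $X'_l$. Let $\bar x$, $\bar f$ and $\bar v$ be the $\lambda$-averages of $x'$, $f(x')$ and $v(x')$. Write $\bar v=\sum_{i=1}^l\zeta_iv(x_i)$ with real $\zeta_i$. Choose $\theta_i\in[0,1/d)$ such that $d(\zeta_i+\theta_i)$ is an integer, and put $\theta_0=1-\sum_{i=1}^l\theta_i\ge0$.

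Now combine the chosen points of $\mathcal M$, with weights $\lambda/2$ on $X'_l$ and additional weights $\theta_i/2$ on $x_0,\dots,x_l$. The combination has binary component $z(x)$, and its $y$-component is

$$
y(x)+\sum_{i=1}^ld(\zeta_i+\theta_i)v(x_i)\in\mathbb Z^d.
$$

Hence $\tilde x=\frac12\bar x+\frac12\sum_{i=0}^l\theta_ix_i$ satisfies

$$
f(\tilde x)\le\tfrac12\bar f+\tfrac12\sum_{i=0}^l\theta_if(x_i)\le\tfrac12\bar f+\tfrac12(f(x)+r_l).
$$

The Lipschitz property also gives $f(x)\le f(\tilde x)+\frac12\|x-\bar x\|_A+\frac12r_l$. Therefore $f(x)-\bar f\le\|x-\bar x\|_A+2r_l$ for every $\lambda$, that is,

$$
\min_\lambda\max_{G\in K_A}\sum_{x'\in X'_l}\lambda_{x'}\big[\langle G,x-x'\rangle-f(x)+f(x')\big]\ge-2r_l.
$$

The minimax theorem provides $G_l$. ■

## 3. Sample size estimates

From now on $b+d\ge1$, and

$$
Q=b+d\ln(2d+1).
$$

Then $Q\ge\max\{1,d\}$, and the label of Theorem 2.1 has entropy at most $Q$ under any distribution. The function $\Psi_k$ is concave and nondecreasing with $\Psi_k(0+)=0$, so $\Psi_k(\lambda q)\le\lambda\Psi_k(q)$ for $\lambda\ge1$. We use the basic properties of entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ from [7], and standard concentration inequalities from [4].

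### 3.1. Noisy observations of a random decision

Let $U$ be a random vector with finitely many values in the unit ball. Choose orthonormal coordinates in which $\mathbb E[UU^\top]$ is diagonal. Its entries $\kappa_l$ satisfy $\sum_l\kappa_l\le1$. For $t\ge0$, put

$$
\nu_t=2^t\ln(ek),\qquad\gamma_{tl}=\nu_t+\nu_t^2\kappa_l,\qquad g_{tl}=\gamma_{tl}-\gamma_{t-1,l}\ge\gamma_{tl}/2,
$$

where $\gamma_{-1,l}=0$. Fix an integer $J\ge0$. At the times $t=0,\dots,J$ we observe

$$
W_{tl}=U_l+Z_{tl}/\sqrt{g_{tl}},
$$

where the $Z_{tl}$ are independent standard normal variables, independent of $U$. Denote

$$
\mathcal F_t=\sigma(W_0,\dots,W_t),\qquad v_t(f)=\mathbb E\operatorname{Var}(f(U)\mid\mathcal F_t).
$$

Given a label $\chi=\chi(U)$, possibly constant, draw $U^t$ from the conditional law of $U$ given $(\mathcal F_t,\chi)$, using fresh randomness for each $t$.

**Lemma 3.1** *Let the $k$ rows of $A$ have norm at most one. Then*

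(a) *for any random weights $\omega_t\in[0,1]$ with $\mathbb E\sum_t\omega_t\le q$, where $q>0$,*

$$
\mathbb E\sum_{t=0}^J\omega_t\nu_t\|U-U^t\|_A^2\le400\,\Psi_k(q);
$$

(b) *for any random vectors $G_0,\dots,G_d\in K_A$,*

$$
\mathbb E\sum_{t=0}^J\nu_t\max_l\langle G_l,U-U^t\rangle^2\le400\,\Psi_k(d+1).
$$

*Proof* For a fixed $a$ with $|a|\le1$, put $V(a)=\sum_t\nu_t\langle a,U-U^t\rangle^2$. We first show that

$$
P\big(V(a)>100(1+\lambda)\big)\le3e^{-\lambda},\qquad\lambda\ge0.\tag{4}
$$

Define $Z'_{tl}=\sqrt{g_{tl}}(W_{tl}-U^t_l)$. Let $\mathcal G_t$ be generated by $\chi$, $W_0,\dots,W_t$ and $U^0,\dots,U^t$, and let $\mathcal G_{-1}=\sigma(\chi)$. Given $\mathcal G_{t-1}$ and $W_t$, the vectors $U$ and $U^t$ have the same conditional law. Thus, given $\mathcal G_{t-1}$, the vector $Z'_t$ has the same law as $Z_t$, which is standard normal. Since $Z'_t$ is $\mathcal G_t$-measurable, $Z'_0,\dots,Z'_J$ are independent standard normal vectors.

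We split the coordinates according to the size of $\nu_t\kappa_l$:

$$
\sqrt{\nu_t}\langle a,U-U^t\rangle=\langle\beta_t,Z'_t\rangle-\langle\beta_t,Z_t\rangle+\rho_t,
$$

where

$$
\beta_{tl}=a_l\sqrt{\nu_t/g_{tl}}\;\mathbf 1\{\nu_t\kappa_l\ge e^{-\lambda}\},\qquad\rho_t=\sqrt{\nu_t}\sum_{l:\,\nu_t\kappa_l<e^{-\lambda}}a_l(U_l-U^t_l).
$$

Both $U$ and $U^t$ have the diagonal second moment matrix with entries $\kappa_l$. Summing a geometric series gives

$$
\mathbb E\sum_t\rho_t^2\le4\sum_la_l^2\sum_{t:\,\nu_t\kappa_l<e^{-\lambda}}\nu_t\kappa_l\le8e^{-\lambda}.
$$

Next, $\beta_{tl}^2\le2a_l^2/(1+\nu_t\kappa_l)$, and at most $1+\lambda/\ln2$ indices $t$ satisfy $e^{-\lambda}\le\nu_t\kappa_l<1$. Hence $|\beta_t|^2\le2$ and $\sum_t|\beta_t|^2\le3\lambda+6$. It follows that

$$
\mathbb E\exp\Big(\frac18\sum_t\langle\beta_t,Z_t\rangle^2\Big)=\prod_t\Big(1-\frac{|\beta_t|^2}4\Big)^{-1/2}\le\exp\frac{3\lambda+6}4,
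$$

and the same holds for $Z'$. By Markov's inequality, with probability at least $1-3e^{-\lambda}$ both Gaussian sums of squares are at most $14\lambda+12$ and $\sum_t\rho_t^2\le8$. In that case $V(a)\le84\lambda+96$, which proves (4).

Now let $w_i\in[0,1]$ be any random variables with $\mathbb E\sum_iw_i\le q$. We claim that

$$
\mathbb E\sum_{i=1}^kw_iV(a_i)\le400\,\Psi_k(q).\tag{5}
$$

We may assume $q\le k$. Take $\lambda=\ln(k/q)$ and use

$$
w_iV(a_i)\le100(1+\lambda)w_i+[V(a_i)-100(1+\lambda)]^+.
$$

By (4), the last term has mean at most $300e^{-\lambda}$. Summing over $i$ gives (5).

For (a), let $i(t)$ be a row attaining $\|U-U^t\|_A$. Apply (5) with $w_i=\max\{\omega_t:i(t)=i\}$, an empty maximum being zero.

For (b), write $G_l=\sum_i\lambda_{li}a_i$ with $\sum_i|\lambda_{li}|\le1$, and put $w_i=\max_l|\lambda_{li}|$. Then $\sum_iw_i\le d+1$, and $\langle G_l,x\rangle^2\le\sum_iw_i\langle a_i,x\rangle^2$ for all $l$ and $x$. Apply (5) again. ■

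Suppose that $f$ is 1-Lipschitz with respect to $\|\cdot\|_A$. With the constant label we have $v_t(f)\le\mathbb E\|U-U^t\|_A^2$, so part (a) gives

$$
\nu_Jv_J(f)\le400\ln(ek),\qquad\sum_{t=0}^J\nu_tv_t(f)\le400\,\Psi_k(J+1).\tag{6}
$$

The next lemma relates the sum in (6) to the Rademacher average.

**Lemma 3.2** *Let $\epsilon$ be uniform on $\{-1,1\}^S$ and let $U$ be a function of $\epsilon$. For $F=(f_1,\dots,f_S)$, put $v_t=\sum_sv_t(f_s)$. Then*

$$
\mathbb E\langle\epsilon,F(U)\rangle\le C\Big(\nu_0\sum_s\operatorname{Var}f_s(U)+\sum_{t=0}^J\nu_tv_t+Sv_J\Big)^{1/2}.
$$

*Proof* For $\gamma\in\mathbb R^n_+$, let $\Phi(\gamma)$ be the mutual information between $U$ and $(\sqrt{\gamma_l}U_l+Z_l)_l$, with $Z$ standard normal and independent of $U$. By sufficiency, conditionally independent observations of this kind add their vectors $\gamma$. Hence $\Phi$ is nondecreasing and subadditive, and $I(U;W_0,\dots,W_t)=\Phi(\gamma_t)$. The Gaussian capacity bound gives $\Phi(\gamma)\le\frac12\sum_l\ln(1+\gamma_l\kappa_l)$.

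For each $t$, form a Markov chain

$$
U\to W\to U'\to W'\to\hat U_t.
$$

Here $W$ and $W'$ are observations up to time $t$ of $U$ and $U'$, respectively, and $U'$ and $\hat U_t$ are drawn from the corresponding posterior laws. Take these chains conditionally independent of one another and of $\epsilon$, given $U$. Each $\hat U_t$ has the law of $U$, and the triangle inequality gives

$$
\mathbb E|F(U)-F(\hat U_t)|^2\le8v_t.
$$

Since $W$ and $W'$ are conditionally independent observations of $U'$,

$$
I(U;\hat U_t)\le I(W;W')=2\Phi(\gamma_t)-\Phi(2\gamma_t)=:I_t.
$$

Put $\phi(\nu)=\Phi(\nu,\dots,\nu)\le\nu/2$. Subadditivity and monotonicity yield

$$
I_t\le2\phi(\nu_t)-\phi(\nu_{t+1})+\sum_l\ln(1+\nu_t^2\kappa_l^2).
$$

After division by $\nu_t$, the first two terms telescope, with sum at most $2\phi(\nu_0)/\nu_0\le1$. For the last term, use $\ln(1+w^2)/w\le\min\{w,2/\sqrt w\}$. The sum of this bound along a geometric sequence with ratio two is less than $9$. As $\sum_l\kappa_l\le1$, we obtain

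$$
\sum_tI_t/\nu_t\le10.\tag{7}
$$

For any finitely valued random vector $\Theta$, the variational formula for $\mathrm{KL}$ and the bound $\mathbb Ee^{\langle\epsilon,\theta\rangle}\le e^{|\theta|^2/2}$ give

$$
\lambda\,\mathbb E\langle\epsilon,\Theta\rangle\le I(\epsilon;\Theta)+\tfrac12\lambda^2\,\mathbb E|\Theta|^2,\qquad\lambda>0.
$$

Thus $\mathbb E\langle\epsilon,\Theta\rangle\le(2I(\epsilon;\Theta)\,\mathbb E|\Theta|^2)^{1/2}$.

Apply this to $F(\hat U_0)-\mathbb EF(U)$ and to each difference $F(\hat U_t)-F(\hat U_{t-1})$. Conditional independence gives $I(\epsilon;\hat U_{t-1},\hat U_t)\le I_{t-1}+I_t$, and $v_t\le v_{t-1}$. Bound the remaining term $F(U)-F(\hat U_J)$ by the Cauchy–Schwarz inequality. Altogether,

$$
\mathbb E\langle\epsilon,F(U)\rangle\le\Big(2I_0\sum_s\operatorname{Var}f_s(U)\Big)^{1/2}+8\sum_{t=1}^J\sqrt{(I_{t-1}+I_t)v_{t-1}}+\sqrt{8Sv_J}.
$$

The assertion follows from (7) and the Cauchy–Schwarz inequality. ■

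### 3.2. The cost of a label

Theorem 2.1 compares only points with equal labels. We now show that the variation between different labels is controlled by their entropy, independently of $J$.

**Lemma 3.3** *Let the rows of $A$ have norm at most one, let $f$ be 1-Lipschitz with respect to $\|\cdot\|_A$, and let $\chi=\chi(U)$ satisfy $H(\chi)\le Q$. Then*

$$
\sum_{t=0}^J\nu_tv_t(f)\le\sum_{t=0}^J\nu_t\,\mathbb E\operatorname{Var}(f(U)\mid\mathcal F_t,\chi)+C\,\Psi_k(Q).
$$

*Proof* Write

$$
\bar f_t=\mathbb E[f(U)\mid\mathcal F_t],\qquad e_t=\big\|\mathbb E[f(U)\mid\mathcal F_t,\chi]-\bar f_t\big\|_{L^2}.
$$

By the decomposition of variance, we must bound $\sum_t\nu_te_t^2$. For $1\le t\le J$, put

$$
\Delta_t=\bar f_t-\bar f_{t-1},\qquad\sigma_t=\big\|\mathbb E[\Delta_t\mid\mathcal F_{t-1},\chi]\big\|_{L^2},
$$

and let $\sigma_{J+1}=\sqrt{v_J(f)}$. Since $f(U)-\bar f_t=\sum_{i=t+1}^J\Delta_i+(f(U)-\bar f_J)$, we have $e_t\le\sum_{i=t+1}^{J+1}\sigma_i$. Therefore

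$$
\sqrt{\nu_t}\,e_t\le\sum_{i>t}2^{-(i-t)/2}\sqrt{\nu_i}\,\sigma_i,
$$

and Young's convolution inequality gives

$$
\sum_{t=0}^J\nu_te_t^2\le6\sum_{t=1}^{J+1}\nu_t\sigma_t^2.\tag{8}
$$

By (6), the term with $t=J+1$ is at most $C\Psi_k(1)$.

For $1\le t\le J$, let $\mu_t$ and $\mu'_t$ be the conditional densities of $W_t$ given $\mathcal F_{t-1}$ and given $(\mathcal F_{t-1},\chi)$, respectively. Their squared Hellinger distance $\eta_t=\int(\sqrt{\mu'_t}-\sqrt{\mu_t})^2$ is at most $2$, and at most $\mathrm{KL}(\mu'_t\|\mu_t)$. The chain rule yields

$$
\mathbb E\sum_t\eta_t\le\sum_tI(\chi;W_t\mid\mathcal F_{t-1})\le H(\chi)\le Q.
$$

Regard $\Delta_t$ as a function of $W_t$, with the past fixed. As $\int\Delta_t\mu_t=0$, the Cauchy–Schwarz inequality gives

$$
\Big(\int\Delta_t\mu'_t\Big)^2=\Big(\int\Delta_t(\mu'_t-\mu_t)\Big)^2\le2\eta_t\int\Delta_t^2(\mu'_t+\mu_t).
$$

Taking expectations, we obtain

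$$
\sigma_t^2\le8\,\mathbb E[\omega_t\Delta_t^2],\qquad\omega_t=\tfrac14\big(\eta_t+\mathbb E[\eta_t\mid\mathcal F_{t-1}]\big).
$$

These weights are functions of $U$ and the observations. They lie in $[0,1]$ and satisfy $\mathbb E\sum_t\omega_t\le Q$.

Now draw the $U^t$ with the constant label. By Jensen's inequality,

$$
(f(U)-\bar f_t)^2\le\mathbb E\big[\|U-U^t\|_A^2\mid U,\mathcal F_J\big].
$$

Consequently,

$$
\nu_t\,\mathbb E[\omega_t\Delta_t^2]\le\mathbb E\Big[\omega_t\big(2\nu_t\|U-U^t\|_A^2+4\nu_{t-1}\|U-U^{t-1}\|_A^2\big)\Big].
$$

Two applications of Lemma 3.1(a) show that $\sum_{t=1}^J\nu_t\sigma_t^2\le C\Psi_k(Q)$. Substitution into (8) finishes the proof. ■

### 3.3. Rates of convergence

**Theorem 3.4** *For $s=1,\dots,S$, let $f_s(x)=\vartheta_s(A_sx-h_s)$, where*

(i) *$\vartheta_s$ is of type $(b,d)$,*

(ii) *the $k$ rows of $A_s$ have norm at most $M_s$.*

*Then, for independent uniform signs $\epsilon_s$ and every integer $J\ge0$,*

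$$
\mathbb E\sup_{|x|\le1}\sum_{s=1}^S\epsilon_sf_s(x)\le C\Big(\sum_sM_s^2\Big)^{1/2}\Big(\sqrt{\Psi_k(\min\{Q,J+1\})}+2^{-J/2}\sqrt S\Big).
$$

*Proof* By continuity and monotone convergence, it suffices to treat a finite subset $X'$ of the ball. Let $U=U(\epsilon)$ be a maximizer over $X'$.

Consider first one function $f=f_s$ with $M_s=1$. Take the label $\chi$ of Theorem 2.1, the corresponding draws $U^t$, and the quantities $r_l$, $G_l$ belonging to the point $U$. Given $(\mathcal F_t,\chi)$, the vectors $U$ and $U^t$ are independent and identically distributed, and they have the same label. Hence (3) gives

$$
\mathbb E\operatorname{Var}(f(U)\mid\mathcal F_t,\chi)=\mathbb E\big([f(U)-f(U^t)]^+\big)^2\le2\,\mathbb E\max_l\langle G_l,U-U^t\rangle^2+8\,\mathbb E\varrho_t^2,\tag{9}
$$

where $\varrho_t=\max\{r_l:r_l\le\|U-U^t\|_A\}$.

For each $l\ge1$, mark the last time $t$ at which $\|U-U^t\|_A\ge r_l$, if there is one. The random set $\mathcal T$ of marked times has at most $d$ elements. Whenever $\varrho_t>0$, some $i\in\mathcal T$ satisfies $i\ge t$ and $\varrho_t\le\|U-U^i\|_A$. Since $\sum_{t\le i}\nu_t\le2\nu_i$,

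$$
\sum_t\nu_t\varrho_t^2\le2\sum_{i\in\mathcal T}\nu_i\|U-U^i\|_A^2.
$$

By Lemma 3.1(a), the right-hand side has expectation at most $C\Psi_k(Q)$. Lemma 3.1(b) bounds the weighted sum of the other terms in (9) by $C\Psi_k(d+1)\le2C\Psi_k(Q)$. Lemma 3.3 now yields $\sum_t\nu_tv_t(f)\le C\Psi_k(Q)$.

The map $u\mapsto\vartheta_s(M_su)/M_s$ is again of type $(b,d)$, and a function with $M_s=0$ is constant. By scaling and (6), we therefore have in general

$$
\sum_t\nu_tv_t(f_s)\le CM_s^2\,\Psi_k(\min\{Q,J+1\}),\qquad v_J(f_s)\le CM_s^22^{-J}.
$$

Moreover, $\operatorname{Var}f_s(U)\le M_s^2$ and $\nu_0=\Psi_k(1)$. The labels depend on $s$, but the observations $W_t$ do not. We may thus apply Lemma 3.2, which proves the theorem. ■

**Theorem 3.5** *Let*

(i) *$X$ be contained in a Euclidean ball of radius $D$,*

(ii) *the largest row norm $M_j(\xi)$ of $A_j(\xi)$ satisfy $\mathbb E[M_j(\xi)^2]\le M^2$ for all $j$,*

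(iii) *all penalty functions be of type $(b,d)$, with $b+d\ge1$,*

(iv) *$0\le p_j(x,\xi)\le B$ for all $j$, $\xi$ and $x\in X$.*

*Then*

(a) *for each $j$ and either sign,*

$$
\mathbb E\sup_{x\in X}\pm\big(p_j^S(x)-p_j(x)\big)\le CMD\sqrt{\Psi_k(Q)/S};
$$

(b) *for $\tau>0$ and $\delta\in(0,1)$, the inclusions $X^S_{L-\tau}\subseteq X_L\subseteq X^S_{L+\tau}$ hold simultaneously for all $L$, with probability at least $1-\delta$, provided that*

$$
S\ge\frac C{\tau^2}\Big[M^2D^2\,\Psi_k\big(\min\{Q,\ln(e+MD/\tau)\}\big)+B^2\ln\frac{2m}\delta\Big].
$$

*Proof* By symmetrization, the expectation in (a) is at most $\frac2S\mathbb E\sup_x\sum_s\epsilon_sp_j(x,\xi^s)$. Translate and rescale the ball, and apply Theorem 3.4 conditionally on the sample. Jensen's inequality then gives the bound

$$
CMD\Big(\sqrt{\Psi_k(\min\{Q,J+1\})/S}+2^{-J/2}\Big).\tag{10}
$$

Letting $J\to\infty$ proves (a).

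For (b), take the least $J\ge0$ for which the second term of (10) is at most $\tau/4$. Then $J+1\le C\ln(e+MD/\tau)$, so the assumed sample size makes (10) at most $\tau/2$. Changing one scenario changes the supremum by at most $B/S$. By the bounded differences inequality, each of the $2m$ suprema exceeds $\tau$ with probability at most $\exp(-S\tau^2/(2B^2))\le\delta/(2m)$. Outside these events both inclusions hold. ■

*Remark 1* The penalty may itself depend measurably on $\xi$, since Theorem 3.4 allows a different function for every scenario. In particular, the prices and lots in (2) may be random. The Lipschitz assumption is used throughout, so discontinuous integer recourse is not covered.

*Remark 2* The proof of (b) bounds $|p_j^S-p_j|$ uniformly by $\tau$. It therefore also applies to the formulation in [5] which adds $N\sum_jp_j(x)$ to the objective. The sampled and the true optimal values of that problem, if finite, differ by at most $Nm\tau$ with probability at least $1-\delta$.

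## 4. Lower bounds

We now show that the dependence on the integer variables is real. The example has a finite decision set and a penalty of the form (2).

We use the following standard reverse Chernoff bound. There is $c_0\in(0,1)$ such that a sum $R$ of $N\ge1$ independent uniform signs satisfies

$$
P(R\ge w)\ge c_0\exp\big(-w^2/(c_0N)\big),\qquad0\le w\le N.\tag{11}
$$

For independent copies $R_1,\dots,R_r$, with $r\ge2$ and $N\ge\ln r$, it implies

$$
\mathbb E\max_iR_i\ge c\sqrt{N\ln r}.\tag{12}
$$

Indeed, take $w=\sqrt{c_0N\ln r}$. The nonnegative variable $\max_iR_i-R_1$ is at least $w$ when $R_1\le0$ and $\max_{i\ge2}R_i\ge w$. By (11), this event has probability at least $(1-e^{-c_0/2})/2$.

**Theorem 4.1** *There are absolute constants $c,\delta_0>0$ with the following property. Let*

(i) *$q$ be an integer with $1\le q\le k/2$,*

(ii) *$0<\tau\le c\,2^{-q}$,*

(iii) *$1\le S\le c\,\tau^{-2}\Psi_k(q)$.*

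*Then there are a penalty of type $(q,0)$, a finite set $X$ in dimension $n<k4^q$, and linear inequalities satisfying the assumptions of Theorem 3.5 with $m=D=M=B=1$, such that*

(a) *for some distribution of $\xi$ and some levels $L,L'\ge0$, each of the inclusions $X_L\subseteq X^S_{L+\tau}$ and $X^S_{L'-\tau}\subseteq X_{L'}$ fails with probability at least $\delta_0$;*

(b) *there are a level $L$ and a finite family of distributions, each with $X_L\ne\emptyset$, such that every rule selecting $\hat x\in X$ from $S$ scenarios has $P(\hat x\notin X_{L+\tau})\ge1/7$ for some member of the family.*

*Proof* Put $r=\lfloor k/q\rfloor\ge2$, so that $\Psi_k(q)\le4q\ln r$. The variables are arranged in tiers $t=1,\dots,q$. Tier $t$ has $n_t=4^{t-1}$ blocks, each with $r$ variables $x_{t\ell i}$. Put

$$
\alpha_t=(qn_t)^{-1/2}=2^{1-t}/\sqrt q.
$$

Let $X$ consist of the vectors that have exactly one nonzero entry in each block, equal to $\alpha_t$ in tier $t$. All these vectors have norm one.

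A scenario selects in each tier, independently, a uniformly distributed block $\ell_t$ and bits $\eta_{t1},\dots,\eta_{tr}$. The inequalities are

$$
u_{ti}:=\eta_{ti}\,x_{t\ell_ti}\le0.
$$

The remaining $k-qr$ rows are zero and are assigned to the first tier. The penalty is

$$
\vartheta(u)=\min_{z\in\{0,1\}^q}\Big\{\frac12\sum_t\alpha_tz_t+\max_{t,i}\,[u_{ti}-\alpha_tz_t]^+\Big\}.
$$

For $x\in X$, let $e_t$ be the bit at the position chosen by $x$ in block $\ell_t$. Then

$$
p(x,\xi)=\frac12\sum_t\alpha_te_t\in[0,1/\sqrt q].\tag{13}
$$

To see this, note that $z=e$ attains this value and that no $z\ge e$ is cheaper. For any other $z$, let $t$ be the first index with $z_t=0$ and $e_t=1$. Its cost is at least $\frac12\sum_{t'<t}\alpha_{t'}e_{t'}+\alpha_t$, and $\alpha_t\ge\frac12\sum_{t'\ge t}\alpha_{t'}$.

(a) Let the bits be independent and fair. Then $p(x)=L:=\frac14\sum_t\alpha_t$ for all $x\in X$. Since $x$ can be chosen separately in each block, (13) gives

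$$
\Delta_S:=\max_{x\in X}\big(p^S(x)-L\big)=\frac1{4S}\sum_t\alpha_t\sum_{\ell=1}^{n_t}\max_{i\le r}\sum_{s:\,\ell_t^s=\ell}(2\eta^s_{ti}-1).
$$

Every block contributes a nonnegative expectation.

Suppose that $S\ge16n_q\ln r$. By Chebyshev's inequality, a given block of tier $t$ is selected at least $S/(2n_t)$ times with probability at least $1/2$. Thus (12) yields

$$
\mathbb E\Delta_S\ge\frac{c_1}S\sum_t\alpha_tn_t\sqrt{\frac{S\ln r}{n_t}}=c_1\sqrt{\frac{q\ln r}S},
$$

with an absolute constant $c_1>0$. Put $S_0=\lfloor c_1^2q\ln r/(16\tau^2)\rfloor$. For a small enough $c$, assumption (ii) gives $S_0\ge16n_q\ln r$, and (iii) gives $S\le S_0$. A sample mean is the average of its leave-one-out means, so $\mathbb E\Delta_S$ is nonincreasing in $S$. Hence $\mathbb E\Delta_S\ge\mathbb E\Delta_{S_0}\ge4\tau$.

For every $S$, two positions in the first tier alone give $\mathbb E\Delta_S\ge c_2/\sqrt{qS}$ by (12), with $c_2>0$ absolute. Bounded differences and (13) give $\operatorname{Var}\Delta_S\le1/(4qS)$. By Cantelli's inequality, $\Delta_S>\frac12\mathbb E\Delta_S\ge2\tau$ with probability at least an absolute constant $\delta_0$. On this event, $X_L=X\not\subseteq X^S_{L+\tau}$.

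Complementing all bits shows that $\min_xp^S(x)<L-2\tau$ with probability at least $\delta_0$ as well. On that event, $L'=L-\tau\ge0$ satisfies $X^S_{L'-\tau}\ne\emptyset=X_{L'}$.

(b) Put $\gamma=16\tau/\sqrt q$. By (ii), $\gamma\sqrt{n_t}\le1/4$ for all $t$. For each $x^*\in X$, define a distribution in which the bits are independent given the blocks. The bit at the position chosen by $x^*$ in block $\ell_t$ has mean $1/2-\gamma\sqrt{n_t}$, and the other bits are fair.

The level $L=p(x^*)$ is the same for all these distributions. By (13),

$$
p(x)=L+8\tau\operatorname{err}(x),
$$

where $\operatorname{err}(x)$ is the average over the tiers of the fraction of blocks in which $x$ and $x^*$ differ.

Take $x^*$ uniformly at random. Fix a block of tier $t$ and condition on $x^*$ in all other blocks. Let $P_i$ be the law of the sample when $x^*$ chooses position $i$ in this block, and let $P_0$ be the law with fair bits in this block. For a small enough $c$, assumption (iii) gives

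$$
\mathrm{KL}(P_i\|P_0)\le\frac S{n_t}\cdot4\gamma^2n_t=4S\gamma^2\le\frac16\ln r.
$$

Under $P_0$, any rule guesses an independent uniform position with probability $1/r$. By data processing, its actual success probability $w$ satisfies $\mathrm{kl}(w\|1/r)\le\frac16\ln r$, where $\mathrm{kl}$ is the binary divergence. Since $\mathrm{kl}(3/4\|1/r)>\frac16\ln r$ for all $r\ge2$, we get $w\le3/4$.

Consequently $\mathbb E\operatorname{err}(\hat x)\ge1/4$. As $\operatorname{err}\le1$, this implies $P(\operatorname{err}(\hat x)>1/8)\ge1/7$. The same inequality holds for some fixed $x^*$, and on this event $p(\hat x)>L+\tau$. ■

**Corollary 4.2** *Let $b+d\ge1$. Let $S^*$ be the least $S$ such that $P(X_L\subseteq X^S_{L+\tau})\ge1-\delta$ for all dimensions, all levels, and all problems satisfying the assumptions of Theorem 3.5 with $D=M=B=1$. If $\tau$ and $\delta$ are smaller than suitable absolute constants, then* (1) *holds.*

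*Proof* The upper bound is Theorem 3.5(b).

For $k\ge2$, apply Theorem 4.1(a), repeating the constraint $m$ times, with

$$
q=\min\{b+d,\ \lfloor k/2\rfloor,\ \lfloor\log_2(c/\tau)\rfloor\}.
$$

A penalty of type $(q,0)$ is also of type $(b,d)$. Moreover, $q$ is at least a constant multiple of $\min\{b+d,k,\ln(1/\tau)\}$. This gives the first term of the lower bound. For $k=1$, that term is absorbed by the second.

For the second term, take $X=\{1\}\subset\mathbb R$ and $p_j(x,\xi)=[\eta_jx]^+$ with independent fair bits $\eta_j$, adding zero rows if necessary. Let $L_j=1/2$. By (11), each constraint independently violates the required inclusion with probability at least $w=c_0\exp(-9S\tau^2/c_0)$. The total failure probability is therefore at least $\frac12\min\{1,mw\}$. For $\delta\le c_0^2/4$, it can be at most $\delta$ only if $S\ge c\,\tau^{-2}\ln(m/\delta)$.

The larger of the two lower bounds is at least half their sum. ■

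## 5. Conclusion

We studied generalized integrated chance constraints with linear random inequalities and bounded penalties that are Lipschitz in the maximum norm. For this class, the dimension in the sample size estimates of [5] can be replaced by a quantity that depends on the number of inequalities and on the number of integer variables in the penalty. The ranges of these variables and the coefficients of the formulation play no role.

For binary variables we obtained the exact worst-case order. Each of them costs a logarithmic multiple of $\tau^{-2}$ scenarios, until their number reaches the order of $k$ or $\ln(1/\tau)$. No other use of the sample avoids this cost. The advantage of penalties without binary variables, emphasized in [5] for computational reasons, is thus also a statistical one.

For general integer variables, the factor $\ln(2d+1)$ in (1) comes only from the entropy of the residue classes in Theorem 2.1. Whether it is necessary remains open.
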